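# A Filter Method for Nonlinear Semidefinite Programming: Sharp Limits on Ill-Conditioning for Convergence of the Iterates under a Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a line search filter method for nonlinear semidefinite programming and determine how ill-conditioned its Hessian approximations may become if the whole sequence of iterates is to converge. We assume locally Lipschitz derivatives, bounded iterates, a recovery phase that terminates, an error bound at the feasible accumulation points, and a Łojasiewicz inequality with exponent $\theta$. Under an explicit series condition on the norms and condition numbers of the matrices, the iterates have finite length and converge to a KKT point. For uniformly positive definite matrices, the condition is also necessary for this guarantee. For such matrices, growth $O(k^\alpha)$ is admissible exactly when $\alpha<2-2\theta$, and a nondecreasing bound $b_k$ on the norms is admissible for all real-analytic problems exactly when $b_k=k^{o(1)}$. The method modifies one of Zhu and Zhu, whose iterates can fail to converge even with bounded, uniformly positive definite matrices.

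**Keywords** Nonlinear semidefinite programming, filter method, unbounded Hessian approximations, Łojasiewicz inequality, convergence of iterates

**MR(2010) Subject Classification** 90C22, 65K05

## 1 Introduction

### 1.1 Motivation

We study the nonlinear semidefinite program

$$\min\ f(x)\quad\text{s.t.}\quad g(x)=0,\quad \mathbf A(x)\preceq0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^l$, $\mathbf A:\mathbb R^n\to S^m$, and $S^m$ is the space of real symmetric matrices of order $m$.

Sequential methods for (1.1) compute a direction from a quadratic semidefinite (QSD) subproblem with a matrix $M_k\succ0$. Correa and Ramírez [8] accept steps by a penalty function. Gómez and Ramírez [13] use a trust region and the filter of [9, 10]. Zhu and Zhu [23] combine a filter with a line search, as Wächter and Biegler [22] did for nonlinear programming. Their main result [23, Theorem 4.9] gives one KKT accumulation point. It assumes bounded iterates, bounded $M_k$, a Mangasarian–Fromovitz constraint qualification (MFCQ), and a decrease condition for the recovery phase.

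Later methods for (1.1) weaken or drop the constraint qualification, and their global results again concern accumulation points [2, 12, 19]. For nonlinear programming, there are filter methods all of whose accumulation points are stationary [14, 16]. Divergent-series conditions on degenerating directions or growing matrices, as in [21, 24], also give stationarity along subsequences.

Convergence of the whole sequence is usually derived from the Łojasiewicz inequality. Absil, Mahony and Andrews [1] do this under an angle condition. Bolte and Pauwels [5] treat feasible and penalty SQP methods. Frankel, Garrigos and Peypouquet [11] allow unbounded metrics in forward–backward splitting, but require a bounded ratio between the largest eigenvalue of one metric and the smallest of the next.

We let the condition numbers tend to infinity and find the limit on their growth. Suppose that

$$c_M\frac{b_k}{\kappa_k}I\preceq M_k\preceq C_Mb_kI, \tag{1.2}$$

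where $c_M,C_M>0$, and $b_k\ge1$ and $\kappa_k\ge1$ are nondecreasing. Up to constants, $b_k$ bounds the norm and $\kappa_k$ bounds the condition number. The algorithm does not need to know them. Put

$$w_k=\frac1{\max\{b_k,\kappa_k\}},\qquad W_k=\sum_{i<k}w_i .$$

For $\theta\in[\frac12,1)$, let $\psi$ solve $\psi'=-\psi^{2\theta}$, $\psi(0)=1$. Thus $\psi(\tau)=e^{-\tau}$ if $\theta=\frac12$, and $\psi(\tau)=(1+(2\theta-1)\tau)^{-1/(2\theta-1)}$ otherwise. Define

$$\Lambda_k(\xi)=\sum_{i\ge k}\sqrt{\kappa_i}\,w_i\,\psi(\xi W_i)^\theta .$$

Our condition is

$$W_k\to\infty\quad\text{and}\quad \Lambda_0(\xi)<\infty\ \text{ for every }\xi>0. \tag{$\mathrm C_\theta$}$$

The results below concern infinite bounded runs on problems with locally Lipschitz derivatives and an error bound at the feasible accumulation points (Assumption 4.1).

- If the Łojasiewicz exponent is $\theta$ and $(\mathrm C_\theta)$ holds, the iterates have finite length and converge to a KKT point at the rate $O(\Lambda_k(\xi))$ for some $\xi>0$ (Theorem 4.9).
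- If $\kappa_k\le b_k$, so that the matrices are uniformly positive definite, $(\mathrm C_\theta)$ is also necessary for this guarantee. For $\theta>\frac12$ the rate is attained (Theorem 5.2).
- If $\kappa_k\le b_k$, the guarantee holds for all real-analytic problems if and only if $W_k\to\infty$ and $\kappa_k=W_k^{o(1)}$ (Corollary 5.3).

To our knowledge, this characterization is new even without constraints. The error bound follows from MFCQ [20] and from the weaker sequential CPLD condition of [2]. Unlike [12, 19], we make no claim when constraint qualifications fail altogether. Some change to the algorithm of [23] is unavoidable, as Example 5.4 shows.

### 1.2 Notations

Let $G=(g,\mathbf A)$, let $\Omega$ be the feasible set, and let $\mathcal C=\mathbb R^l\times S^m_+$ be the cone of multipliers $Y=(\lambda,Z)$. We write $Df$ for the gradient and $DG(x)^*$ for the adjoint of $DG(x)$. Matrices carry the trace inner product, $\lambda_1$ is the largest eigenvalue, and $t_+=\max\{t,0\}$. The KKT residual is

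$$R(x,Y)=h(x)+\|Df(x)+DG(x)^*Y\|^2+|\langle Y,G(x)\rangle|,$$

where $h$ is defined in (2.1). A point $x$ is a KKT point if and only if $R(x,Y)=0$ for some $Y\in\mathcal C$.

We abbreviate $f_k=f(x_k)$ and $h_k=h(x_k)$. The letters $c,C$ denote positive constants that may depend on the problem and the run but not on $k$. The notation $p\asymp q$ means $cq\le p\le Cq$.

## 2 Filter

The constraint violation and its linearization are

$$\begin{aligned}h(x)&=\|g(x)\|+\lambda_1(\mathbf A(x))_+,\\ \hat h(x;d)&=\|g(x)+Dg(x)d\|+\lambda_1(\mathbf A(x)+D\mathbf A(x)d)_+ .\end{aligned} \tag{2.1}$$

The function $\hat h(x;\cdot)$ is convex. Fix $\beta,\gamma\in(0,1)$.

**Definition 2.1** *A point $y$ is acceptable to a finite set $F$ if, for every $x\in F$, either $h(y)<\beta h(x)$ or $f(y)<f(x)-\gamma h(y)$.*

A filter allows $f$ to increase. The next two lemmas control the total increase. In both, $\{f_k\}$ and $\{h_k\}$ are bounded sequences with $h_k\ge0$, and $H$ is a set of indices on which $h_k>0$. We assume that

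$$h_j<\beta h_i\quad\text{or}\quad f_j<f_i-\gamma h_j\qquad(i\in H,\ j>i). \tag{2.2}$$

For $\nu\in\mathbb Z$, let $S_\nu=\{k\in H:\beta^{\nu+1}<h_k\le\beta^\nu\}$. Put

$$u_k=\sup\{h_i:i\in H,\ i\ge k\},\qquad T_k=\sum_{i\in H,\ i\ge k}h_i,$$

with $\sup\emptyset=0$.

**Lemma 2.2** *If $i<j$ both lie in $S_\nu$, then $f_j<f_i-\gamma\beta^{\nu+1}$. Each $S_\nu$ is finite, and $u_k\to0$.*

*Proof* We have $h_j>\beta^{\nu+1}\ge\beta h_i$, so the second alternative of (2.2) holds. The other claims follow from the boundedness of $\{f_k\}$ and $\{h_k\}$. □

**Lemma 2.3** *Suppose also that, for constants $K>1$ and $\bar\omega\ge0$,*

$$\begin{gathered}h_j\le Kh_i\quad(i\in H,\ j>i),\\ f_{k+1}\le f_k\quad(k\notin H),\qquad f_{k+1}\le f_k+\bar\omega h_k\quad(k\in H).\end{gathered} \tag{2.3}$$

*Then $f_k$ converges to a limit $f_*$, and $T_k\le C(|f_k-f_*|+u_k)$ for all $k$.*

*Proof* We first show that

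$$f_j\le f_k+\frac{\bar\omega}{1-\beta}u_k\qquad(j\ge k). \tag{2.4}$$

Assume $f_j>f_k$ and set $i_0=j$. As long as $f_{i_r}>f_k$, let $i_{r+1}$ be the largest $i\in[k,i_r)$ with $f_i<f_{i_r}$. Then

$$f_{i_{r+1}+1}\ge f_{i_r}>f_{i_{r+1}}.$$

By (2.3), $i_{r+1}\in H$ and $f_{i_r}-f_{i_{r+1}}\le\bar\omega h_{i_{r+1}}$. By (2.2), $h_{i_r}<\beta h_{i_{r+1}}$. The construction ends at an index $i_q\ge k$ with $f_{i_q}\le f_k$. Hence

$$f_j-f_k\le\bar\omega(h_{i_1}+\dots+h_{i_q})\le\frac{\bar\omega}{1-\beta}h_{i_q},$$

which proves (2.4). Since $u_k\to0$, it follows that $\limsup f_k\le\liminf f_k$. Thus $f_*$ exists.

Now fix $k$ and delete the indices below $k$ from all the sets $S_\nu$. A nonempty $S_\nu$ has $\beta^{\nu+1}<u_k$, so the sum of $\beta^\nu$ over the nonempty sets is at most $Cu_k$.

Choose an integer $J$ with $K\beta^{J-1}\le1$. If $\nu'\ge\nu+J$, then every index in $S_\nu$ precedes every index in $S_{\nu'}$. Otherwise (2.3) would give $h_j\le K\beta^{\nu'}\le\beta^{\nu+1}$ for some $j\in S_\nu$.

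Fix a residue class modulo $J$. Let $\nu_1<\nu_2<\cdots$ label its nonempty sets, and let $i_s\le j_s$ be the first and last indices in $S_{\nu_s}$. Lemma 2.2 gives

$$\sum_{i\in S_{\nu_s}}h_i\le\beta^{\nu_s}+\frac{f_{i_s}-f_{j_s}}{\gamma\beta}.$$

We have $j_s<i_{s+1}$ and $u_{j_s}\le K\beta^{\nu_s}$. By (2.4), both $f_{i_{s+1}}$ and $f_*$ are at most $f_{j_s}+C\beta^{\nu_s}$, and $f_{i_1}\le f_k+Cu_k$. Every partial sum of $\sum_s(f_{i_s}-f_{j_s})$ is therefore at most $f_k-f_*+Cu_k$. Adding the $J$ residue classes completes the proof. □

## 3 QSD Filter Algorithm

The method keeps a filter $F_k$ and a tolerance $\varepsilon_k>0$. Its subproblem is

$$\min_d\ Df(x_k)^Td+\tfrac12d^TM_kd\quad\text{s.t.}\quad\hat h(x_k;d)\le\sigma\varepsilon_k. \tag{3.1}$$

This is a convex quadratic semidefinite program. When it is feasible, we denote its solution by $d_k$ and put

$$p_k=-Df(x_k)^Td_k,\qquad Q_k=d_k^TM_kd_k.$$

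**Algorithm 3.1**

(S.0) Choose $x_0$, $\beta,\gamma,\delta,\eta\in(0,1)$, $\sigma\in(0,\beta/4]$, $K>1/\delta$, $\omega\ge0$, $t_{\min}\in(0,1]$ and $\varepsilon_0>h(x_0)$. Set $F_0=\emptyset$ and $k=0$.

(S.1) Choose $M_k\succ0$ and solve (3.1) if it is feasible. If $h_k=0$ and $d_k=0$, stop.

(S.2) If (3.1) is feasible and $p_k>\delta(h_k+Q_k)$, the iteration is of *$f$-type*: set $e_k=p_k$ and $F_{k+1}=F_k$. Otherwise it is of *$h$-type*: set $e_k=h_k$ and $F_{k+1}=F_k\cup\{x_k\}$.

(S.3) Set $\varepsilon_{k+1}=\min\{\varepsilon_k,e_k\}$. Call $y$ *admissible* if it is acceptable to $F_{k+1}$ and $h(y)<K\varepsilon_{k+1}$.

(S.4) In an $f$-type iteration, set $x_{k+1}=x_k+t_kd_k$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that $x_k+td_k$ is admissible and $f(x_k+td_k)\le f_k-\eta tp_k$.

(S.5) In an $h$-type iteration, set $x_{k+1}=x_k+td_k$ for the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that $t\ge t_{\min}$, $x_k+td_k$ is admissible and $f(x_k+td_k)\le f_k+\omega h_k$. If (3.1) is infeasible or no such $t$ exists, obtain $x_{k+1}$ from Algorithm 3.2.

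(S.6) Increase $k$ by one and return to (S.1).

**Algorithm 3.2** (Recovery algorithm)

(R.0) Set $y_0=x_k$ and $j=0$.

(R.1) Let $s_j$ minimize $\hat h(y_j;s)+\frac12\|s\|^2$. Put $\Delta_j=h(y_j)-\hat h(y_j;s_j)$.

(R.2) Set $y_{j+1}=y_j+ts_j$ for the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that $h(y_j+ts_j)\le h(y_j)-\frac12t\Delta_j$.

(R.3) If $y_{j+1}$ is admissible, return it. Otherwise increase $j$ by one and go to (R.1).

The filter test and the use of a line search are those of [23]. Relaxing the linearized constraints is an idea of Burke and Han [7]. The shrinking bound on $h$ is related to the trust funnel [15] and to dynamic control of infeasibility [4]. Algorithm 3.2 is a standard composite descent method [6].

## 4 Convergence Analysis

**Assumption 4.1**

(B.1) The first derivatives of $f$, $g$ and $\mathbf A$ exist and are locally Lipschitz on $\mathbb R^n$.

(B.2) Algorithm 3.1 generates an infinite bounded sequence $\{x_k\}$. In particular, every call of Algorithm 3.2 returns.

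(B.3) Each feasible accumulation point has a neighborhood on which $\operatorname{dist}(x,\Omega)\le Ch(x)$.

(B.4) The matrices $M_k$ satisfy (1.2).

By (B.1), for every closed ball $X$ there is an $L>0$ such that $\|Df\|\le L$ on $X$ and

$$\begin{aligned}|f(x+d)-f(x)-Df(x)^Td|&\le L\|d\|^2,\\ |h(x+d)-\hat h(x;d)|&\le L\|d\|^2\end{aligned} \tag{4.1}$$

whenever $x,x+d\in X$. The first lemma uses only (B.1). It also describes what happens when the algorithm stops or the recovery phase does not return.

**Lemma 4.1** (a) *If Algorithm 3.1 stops, $x_k$ is a KKT point. Otherwise $e_k>0$, $h_k\le e_k/\delta$ and $h_k<K\varepsilon_{k+1}$.*

(b) *Every $y$ with $h(y)<\beta\varepsilon_{k+1}$ is admissible. In an $f$-type iteration, $x_k$ is admissible and $t_k$ exists.*

(c) *Step* (R.2) *is well defined. If Algorithm 3.2 does not return, every accumulation point $\bar y$ of $\{y_j\}$ is infeasible and is stationary for $h$, that is, $\hat h(\bar y;s)\ge h(\bar y)$ for all $s$.*

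*Proof* By induction, $x_k$ is acceptable to $F_k$ and $h_k<K\varepsilon_k$.

(a) Suppose $h_k=0$. Then $d=0$ is an interior feasible point of (3.1). If $d_k=0$, it follows that $Df(x_k)=0$. If $d_k\ne0$, the optimality inequality $(Df(x_k)+M_kd_k)^T(0-d_k)\ge0$ gives $p_k\ge Q_k>\delta Q_k$, so the iteration is of $f$-type. Hence $e_k>0$ for both types. The remaining claims follow from (S.2) and $K>1/\delta$.

(b) We have $\varepsilon_{k+1}\le h(x)$ for all $x\in F_{k+1}$, which proves the first claim. In an $f$-type iteration, $x_k$ is admissible by (a). The admissible set is open and $p_k>0$, so the backtracking ends.

(c) Comparison with $s=0$ gives $\frac12\|s_j\|^2\le\Delta_j\le h(y_j)$. For $y_j$ in a bounded set, convexity and (4.1) yield

$$h(y_j+ts_j)\le h(y_j)-t\Delta_j+Ct^2\Delta_j\qquad(0\le t\le1).$$

Thus the step size exists and is bounded away from zero on that set.

Suppose that the algorithm does not return. By (b), $h(y_j)\ge\beta\varepsilon_{k+1}$ for $j\ge1$. Since $h(y_j)$ is nonincreasing, $\Delta_j\to0$ along any subsequence converging to $\bar y$. Passing to the limit in

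$$\hat h(y_j;s)+\tfrac12\|s\|^2\ge h(y_j)-\Delta_j$$

shows that $s=0$ minimizes $\hat h(\bar y;s)+\frac12\|s\|^2$. By convexity it minimizes $\hat h(\bar y;\cdot)$. □

For the rest of this section, Assumption 4.1 holds. Let $X$ be a closed ball containing all points within distance $1$ of the iterates, and let $H$ be the set of $h$-type indices. Then (2.2) holds, so $u_k\to0$ by Lemma 2.2.

**Lemma 4.2** *There are $k_0$, $C_0$, $r\in(0,\frac12]$ and $\bar h\in(0,1]$ with $C_0K\bar h\le\sigma/2$ such that the following holds. If $k\ge k_0$, $\|y-x_k\|\le r$ and $h(y)\le h_k\le\bar h$, then some vector $v$ satisfies*

$$\|v\|\le C_0h(y),\qquad \hat h(y;v)\le C_0h(y)^2.$$

*Proof* The set of feasible accumulation points is compact. By (B.3), it lies in an open set $\mathcal N$ on which $\operatorname{dist}(\cdot,\Omega)\le Ch$ with a single constant.

For large $k_0$ and small $r,\bar h$, every $y$ in the statement lies in $\mathcal N$. Otherwise a sequence of points outside $\mathcal N$ would converge to a feasible accumulation point.

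Let $y+v$ be a point of $\Omega$ nearest to $y$. Then $\|v\|\le Ch(y)$, and $y+v\in X$ if $\bar h$ is small. By (4.1), $\hat h(y;v)\le L\|v\|^2$. This fixes $C_0$, and we decrease $\bar h$ if necessary. □

The next lemma bounds the multipliers at the iterations that lower the tolerance, although $M_k$ may be unbounded and MFCQ may fail.

**Lemma 4.3** *Let $k\ge k_0$ and $h_k\le\bar h$. Then* (3.1) *is feasible and*

$$Q_k\le Ce_k(1+b_ke_k). \tag{4.2}$$

*If also $b_ke_k\le1$ and $e_k\le\varepsilon_k$, there is $Y_k\in\mathcal C$ with*

$$\|Y_k\|\le C,\qquad R(x_k,Y_k)\le Cb_ke_k. \tag{4.3}$$

*Proof* We omit the index $k$ and the argument $x_k$. The vector $v$ of Lemma 4.2 for $y=x_k$ satisfies

$$\hat h(v)\le C_0h^2\le C_0\bar hK\varepsilon\le\sigma\varepsilon/2.$$

It is therefore a Slater point of (3.1). Let $\rho\ge0$ be a multiplier of the constraint, and put $\zeta=\rho\sigma\varepsilon$.

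We have $\hat h(d)=\max_{Y\in U}\langle Y,G+DG\,d\rangle$, where

$$U=\{(\lambda,Z):\|\lambda\|\le1,\ Z\succeq0,\ \operatorname{tr}Z\le1\}.$$

The optimality conditions of (3.1) thus give $Y\in\rho U$ such that

$$Df+Md+DG^*Y=0,\qquad\langle Y,G+DG\,d\rangle=\zeta. \tag{4.4}$$

Also $\langle Y,G+DG\,v\rangle\le\rho\hat h(v)\le\zeta/2$. Subtracting, we obtain

$$\zeta/2\le-(Df+Md)^T(d-v)=p-Q+Df^Tv+d^TMv.$$

Here $|Df^Tv|\le Ch$ and

$$|d^TMv|\le Ch\sqrt{bQ}\le\tfrac{1-\delta}2Q+Cbh^2.$$

Consequently

$$\tfrac{1+\delta}2Q+\tfrac12\zeta\le p+Ch(1+bh). \tag{4.5}$$

In an $f$-type iteration, $p=e$ and $h\le e/\delta$. In an $h$-type iteration, $h=e$ and $p\le\delta(h+Q)$, so (4.5) bounds $\frac{1-\delta}2Q+\frac12\zeta$ by $Ce(1+be)$. It also bounds $p$ from below by $-Ce(1+be)$. In both cases,

$$Q+\zeta+|p|\le Ce(1+be),$$

which contains (4.2).

Now let $be\le1$ and $e\le\varepsilon$. Then $\|Y\|\le\sqrt2\,\zeta/(\sigma\varepsilon)\le C$. From (4.4),

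$$\|Df+DG^*Y\|^2=\|Md\|^2\le CbQ,\qquad\langle Y,G\rangle=\zeta-p+Q.$$

Together with $h\le e/\delta$, these give (4.3). □

Put $\hat t_k=t_k$ for $k\notin H$ and $\hat t_k=1$ for $k\in H$.

**Lemma 4.4** *There is $\bar\omega$ for which* (2.3) *holds. Moreover, for all large $k$,*

$$\|x_{k+1}-x_k\|\le C\hat t_k\sqrt{\kappa_k}\,\sqrt{e_k^2+e_k/b_k}. \tag{4.6}$$

*Proof* By (1.2), $\|d_k\|^2\le C\kappa_kQ_k/b_k$. For $k\notin H$ we have $Q_k\le e_k/\delta$, which gives (4.6). For large $k\in H$ we have $h_k\le\bar h$, so (4.2) gives (4.6) whenever the line search in (S.5) succeeds.

Suppose that $k\in H$ is large and that Algorithm 3.2 is called. If $\|y_j-x_k\|\le r$, comparison with the vector of Lemma 4.2 yields

$$\hat h(y_j;s_j)+\tfrac12\|s_j\|^2\le Ch(y_j)^2.$$

Thus $\|s_j\|\le Ch(y_j)$ and, by (4.1),

$$h(y_j+s_j)\le Ch(y_j)^2\le\tfrac12h(y_j).$$

The unit step passes (R.2), since $\Delta_j\le h(y_j)$. By induction, all the $y_j$ lie within distance $2Ch_k\le r$ of $x_k$. Hence $\|x_{k+1}-x_k\|\le Ch_k$. This implies (4.6) and $f_{k+1}\le f_k+Ch_k$.

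A successful line search in (S.5) gives $f_{k+1}\le f_k+\omega h_k$. The finitely many remaining indices in $H$ have $h_k>0$ and are covered by enlarging $\bar\omega$. Finally, $f$-type steps decrease $f$, and $h_j<K\varepsilon_j\le Kh_i$ for $i\in H$ and $j>i$. □

By Lemma 2.3, $f_k\to f_*$ and $T_0<\infty$. Our Lyapunov sequence is

$$V_k=f_k-f_*+(\bar\omega+1)T_k+\varepsilon_k.$$

It adds to the objective gap a bound on all future increases of $f$. It is used only in the analysis.

**Lemma 4.5** *The sequence $V_k$ is positive and strictly decreasing. There is $C_1>0$ such that, for all $k$,*

$$V_k-V_{k+1}\ge\eta\hat t_k\max\{e_k,\varepsilon_k\}, \tag{4.7}$$

$$V_k-V_{k+1}\ge c\,w_kb_k\varepsilon_k, \tag{4.8}$$

$$V_{k+1}\le C_1(|f_k-f_*|+\varepsilon_{k+1}). \tag{4.9}$$

*Proof* By (S.4) and (2.3),

$$V_k-V_{k+1}\ge\eta\hat t_ke_k+(\varepsilon_k-\varepsilon_{k+1}). \tag{4.10}$$

Since $\varepsilon_k-\varepsilon_{k+1}=(\varepsilon_k-e_k)_+$, this gives (4.7). Thus $V_k$ decreases strictly to $\lim\varepsilon_k\ge0$, and so it is positive.

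Lemma 4.1(a) gives $u_k\le K\varepsilon_{k+1}$. By (4.10),

$$V_{k+1}\le f_k-f_*+(\bar\omega+1)T_k+\varepsilon_{k+1},$$

and (4.9) follows from Lemma 2.3.

For (4.8), put $a_k=w_kb_k=\min\{1,b_k/\kappa_k\}$. The claim follows from (4.7) if $k\in H$, and from (4.10) if $\varepsilon_{k+1}\le\varepsilon_k/2$. So let $k\notin H$ and $\varepsilon_{k+1}>\varepsilon_k/2$.

From $Q_k\le p_k/\delta$ and (1.2) we get $\|d_k\|^2\le Cp_k/a_k$. Since $p_k\le L\|d_k\|$, also $\|d_k\|\le C/a_k$. Recall that $\varepsilon_{k+1}\le p_k$. If $c'>0$ is a small enough constant, every $t\in(0,c'a_k\varepsilon_{k+1}/p_k]$ therefore satisfies

$$t\le1,\qquad t\|d_k\|\le1,\qquad Lt\|d_k\|^2\le\min\{1-\eta,\beta/4\}\,\varepsilon_{k+1}.$$

For such $t$, (4.1) gives $f(x_k+td_k)\le f_k-\eta tp_k$. Since $\sigma\varepsilon_k\le\beta\varepsilon_{k+1}/2$, convexity and (4.1) also give

$$h(x_k+td_k)\le(1-t)h_k+\tfrac34t\beta\varepsilon_{k+1}\le\max\{h_k,\tfrac34\beta\varepsilon_{k+1}\}.$$

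If the maximum is $h_k$, the trial point is no worse than the admissible point $x_k$ in both $f$ and $h$, so it is admissible. Otherwise it is admissible by Lemma 4.1(b). Hence $t_kp_k\ge\frac12c'a_k\varepsilon_{k+1}$, and (4.8) follows from (4.7). □

**Lemma 4.6** *Suppose $W_k\to\infty$. Then $V_k\to0$ and $\liminf b_k\varepsilon_k=0$. There are a compact set $B\subset\mathbb R^n\times\mathcal C$ and indices $j(k)\to\infty$ with the following property. For every large $k$ with $b_k\varepsilon_k\le\delta\bar h$, the index $j=j(k)$ satisfies*

$$(x_j,Y_j)\in B,\quad R(x_j,Y_j)\le Cb_k\varepsilon_k,\quad V_k\le C_1(|f_j-f_*|+\varepsilon_k). \tag{4.11}$$

*In particular, some accumulation point of $\{x_k\}$ is a KKT point.*

*Proof* By (4.8), $\sum_kw_kb_k\varepsilon_k<\infty$, so $\liminf b_k\varepsilon_k=0$. Since $b_k\ge1$ and $\varepsilon_k$ is nonincreasing, $\varepsilon_k\to0$ and hence $V_k\to0$.

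For large $k$, let $j=j(k)$ be the last index below $k$ with $e_j<\varepsilon_j$. Then $j(k)\to\infty$ and $e_j=\varepsilon_{j+1}=\varepsilon_k$. If $b_k\varepsilon_k\le\delta\bar h$, then

$$h_j\le e_j/\delta\le\bar h,\qquad b_je_j\le b_k\varepsilon_k\le1.$$

Lemma 4.3 gives the first two claims in (4.11), with $B=X\times\{Y\in\mathcal C:\|Y\|\le C\}$. The third follows from $V_k\le V_{j+1}$ and (4.9).

Along a subsequence on which $b_k\varepsilon_k\to0$, the pairs $(x_j,Y_j)$ accumulate at a zero of $R$. □

Lemma 4.6 already contains the conclusion of [23, Theorem 4.9] for the present method, under a series condition of the classical type [21, 24]. We turn to the whole sequence.

A *desingularizing function* is a continuous concave function $\varphi$ on $[0,\infty)$, with $\varphi(0)=0$, that is continuously differentiable with $\varphi'>0$ on $(0,\infty)$.

**Definition 4.7** *Let $B\subset\mathbb R^n\times\mathcal C$ be compact and let $\bar f\in\mathbb R$. Problem* (1.1) *has the KL property on $B$ at level $\bar f$ if there are a desingularizing function $\varphi$ and $c>0$ such that*

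$$\varphi'(|f(x)-\bar f|)\sqrt{R(x,Y)}\ge c$$

*whenever $(x,Y)\in B$ and $0<|f(x)-\bar f|\le c$. It has exponent $\theta\in[\frac12,1)$ there if one can take $\varphi(t)=t^{1-\theta}$.*

**Lemma 4.8** *Fix $B$ and $\bar f$. If $f$ and $G$ are definable in an o-minimal structure over the real field, the KL property holds on $B$ at level $\bar f$. If they are real analytic or semialgebraic, it holds with some exponent $\theta\in[\frac12,1)$.*

*Proof* We use the following form of the inequalities of Łojasiewicz [18] and Kurdyka [17]; see also [3]. Let $\mathcal L$ be a $C^1$ function that is definable or real analytic, and let $\mathcal D$ be compact. Then there are a desingularizing function $\varphi_0$ and $c_1\in(0,1]$ such that

$$\varphi_0'(|\mathcal L-\bar f|)\,\|D\mathcal L\|\ge1\quad\text{on }\ \mathcal D\cap\{0<|\mathcal L-\bar f|\le c_1\}.$$

In the analytic and semialgebraic cases, $\varphi_0$ can be taken to be a multiple of $t^{1-\theta}$ with $\theta\in[\frac12,1)$. This form follows from the local one, applied to $\pm\mathcal L$, by a finite covering of $\mathcal D\cap\{\mathcal L=\bar f\}$.

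Apply it to

$$\mathcal L(x,\lambda,P)=f(x)+\lambda^Tg(x)+\langle PP^T,\mathbf A(x)\rangle$$

on $\mathcal D=\{(x,\lambda,Z^{1/2}):(x,\lambda,Z)\in B\}$. At these points $|\mathcal L-f|\le R$, and

$$\|D\mathcal L\|^2=\|Df+DG^*Y\|^2+\|g\|^2+4\langle Z,\mathbf A^2\rangle.$$

The eigenvalues of $\mathbf A$ lie in $[-C,h]$, so $\mathbf A^2\preceq C(2hI-\mathbf A)$. Moreover,

$$-\langle Z,\mathbf A\rangle=\lambda^Tg-\langle Y,G\rangle\le CR.$$

Hence $\|D\mathcal L\|^2\le CR$ on $\mathcal D$.

Let $t=|f(x)-\bar f|\in(0,c_1/2]$. If $R\ge t/2$, then $t^{-1/2}\sqrt R\ge2^{-1/2}$. Otherwise $t/2<|\mathcal L-\bar f|<2t$, and so $\varphi_0'(t/2)\sqrt R\ge c$. Thus $\varphi(t)=\varphi_0(t/2)+\sqrt t$ has the required property. In the power case, $\varphi'(t)\le Ct^{-\theta}$ for $t\le1$. □

We can now prove the main result.

**Theorem 4.9** *Suppose that Assumption 4.1 holds and $W_k\to\infty$. Let $B$ be the set in Lemma 4.6. Assume one of the following.*

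(a) *Problem* (1.1) *has exponent $\theta$ on $B$ at level $f_*$, and $(\mathrm C_\theta)$ holds.*

(b) *Problem* (1.1) *has the KL property on $B$ at level $f_*$, and $\{\kappa_k\}$ is bounded.*

*Then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $x_k$ converges to a KKT point $x_*$. In case* (a), *there is $\xi>0$ such that, for all large $k$,*

$$\|x_k-x_*\|\le\sum_{i\ge k}\|x_{i+1}-x_i\|\le C\Lambda_k(\xi). \tag{4.12}$$

*Proof* Put $\Phi(t)=\varphi(t/(2C_1))+\sqrt t$. We claim that, for all large $k$,

$$\Phi'(V_k)\ge c\sqrt{1+\frac1{b_k\varepsilon_k}}. \tag{4.13}$$

Since $\Phi'(V_k)\ge\Phi'(V_0)>0$, it is enough to prove $\Phi'(V_k)\sqrt{b_k\varepsilon_k}\ge c$ when $b_k\varepsilon_k\le\delta\bar h$. If $V_k\le2C_1\varepsilon_k$, this follows from $\Phi'(V_k)\ge1/(2\sqrt{V_k})$. Otherwise (4.11) gives $|f_j-f_*|\ge V_k/(2C_1)>0$ for $j=j(k)$. Since $f_{j(k)}\to f_*$, the KL property applies for large $k$ and yields

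$$\varphi'\Big(\frac{V_k}{2C_1}\Big)\ge\varphi'(|f_j-f_*|)\ge\frac c{\sqrt{R(x_j,Y_j)}}\ge\frac c{\sqrt{b_k\varepsilon_k}}.$$

This proves (4.13).

Let $\hat e_k=\max\{e_k,\varepsilon_k\}$. Using (4.6), (4.7), (4.13) and the concavity of $\Phi$ in turn, we find

$$\begin{aligned}\|x_{k+1}-x_k\|&\le C\sqrt{\kappa_k}\,\hat t_k\hat e_k\sqrt{1+\frac1{b_k\varepsilon_k}}\\&\le C\sqrt{\kappa_k}\,(V_k-V_{k+1})\,\Phi'(V_k)\\&\le C\sqrt{\kappa_k}\,\big(\Phi(V_k)-\Phi(V_{k+1})\big).\end{aligned} \tag{4.14}$$

In case (b), summing (4.14) shows that the length is finite.

In case (a), $\Phi'(t)\le Ct^{-\theta}$ on $(0,V_0]$. So (4.13), and with it (4.14), also holds for $\Phi(t)=t^{1-\theta}$. Combining (4.8) and (4.13) gives

$$V_k-V_{k+1}\ge cw_kV_k^{2\theta}$$

for large $k$. As in [11], we compare this inequality with a differential equation. The function $\Theta(t)=\int_t^1s^{-2\theta}\,ds$ is the inverse of $\psi$ on $(0,1]$, and

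$$\Theta(V_{k+1})-\Theta(V_k)\ge V_k^{-2\theta}(V_k-V_{k+1})\ge cw_k.$$

Since $W_k\to\infty$, there is $\xi>0$ such that $V_k\le\psi(\xi W_k)$ for all large $k$.

For any sequence $z_i$ decreasing to zero, rearranging nonnegative terms gives

$$\sum_{i\ge k}\sqrt{\kappa_i}\,(z_i-z_{i+1})=\sqrt{\kappa_k}\,z_k+\sum_{i>k}(\sqrt{\kappa_i}-\sqrt{\kappa_{i-1}})\,z_i.$$

The right side is nondecreasing in each $z_i$. When summing (4.14), we may therefore replace $V_i^{1-\theta}$ by its upper bound $z_i=\psi(\xi W_i)^{1-\theta}$. Since $(\psi^{1-\theta})'=-(1-\theta)\psi^\theta$, this sequence satisfies

$$z_i-z_{i+1}\le\xi w_i\psi(\xi W_i)^\theta.$$

This bounds the remaining length by $C\Lambda_k(\xi)$, which is finite by $(\mathrm C_\theta)$.

In both cases $\{x_k\}$ converges. Its limit is its only accumulation point, and hence is a KKT point by Lemma 4.6. □

By Lemma 4.8, case (b) covers all definable data when the condition numbers $\kappa_k$ are bounded and $\sum_k1/b_k=\infty$.

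## 5 Examples and Sharpness

In both constructions below we prescribe the iterates and then choose the matrices by a BFGS formula.

**Lemma 5.1** *Let $d,v\in\mathbb R^n$, $n\ge2$, with $v^Td>0$. The matrix*

$$M=\frac{\|v\|^2}{v^Td}\Big(I-\frac{dd^T}{\|d\|^2}\Big)+\frac{vv^T}{v^Td}$$

*satisfies $Md=v$ and*

$$\frac{v^Td}{2\|d\|^2}I\preceq M\preceq\frac{2\|v\|^2}{v^Td}I.$$

*Proof* The identity is immediate. A plane containing $d$ and $v$ is invariant under $M$. On it, $M$ has trace $2\|v\|^2/v^Td$ and determinant $\|v\|^2/\|d\|^2$, which gives both bounds there. On the orthogonal complement, $M$ is multiplication by $\|v\|^2/v^Td\ge v^Td/\|d\|^2$. □

The next theorem uses a spiral, like the classical examples of nonconvergent descent discussed in [1]. Here the objective satisfies a Łojasiewicz inequality, and the matrices cause the spiralling.

**Theorem 5.2** *Let $\theta\in[\frac12,1)$ and $N=1/(1-\theta)$. Let $b_k,\kappa_k$ be nondecreasing with $1\le\kappa_k\le b_k$. Consider* (1.1) *in $\mathbb R^2$ with no equality constraints and*

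$$f(x)=\big|\|x\|^2-1\big|^N,\qquad\mathbf A\equiv-1.$$

*This problem has exponent $\theta$ on every compact set at every level. For every sufficiently small $\xi>0$, Algorithm 3.1 has a run that satisfies Assumption 4.1 and behaves as follows.*

(a) *If $\{W_k\}$ is bounded, no accumulation point is a KKT point.*

(b) *If $W_k\to\infty$ and $\Lambda_0(\xi)=\infty$, every point of the unit circle is an accumulation point.*

(c) *If $W_k\to\infty$ and $\Lambda_0(\xi)<\infty$, then $x_k\to x_*$ and $\|x_k-x_*\|\ge c\Lambda_k(\xi)$ for large $k$.*

*Hence convergence to a KKT point cannot be guaranteed when $(\mathrm C_\theta)$ fails. For $\theta>\frac12$, the order of the bound* (4.12) *is attained.*

*Proof* We have $R\ge\|Df\|^2$ and $\|Df(x)\|=2N\|x\|f(x)^\theta$. The critical points are the unit circle, where this identity gives exponent $\theta$, and the origin, a nondegenerate local maximum with exponent $\frac12\le\theta$. This proves the claim about the exponent. Conditions (B.1) and (B.3) clearly hold.

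Let $\xi\in(0,1]$, and put $\psi_k=\psi(\xi W_k)$ and $s_k=\psi_k^{1/N}$. Define

$$x_k=\sqrt{1+s_k}\,(\cos\vartheta_k,\sin\vartheta_k),\qquad\vartheta_0=0,\quad\vartheta_{k+1}=\vartheta_k+\sqrt{\kappa_k}\,(s_k-s_{k+1}),$$

and let $d_k=x_{k+1}-x_k$. Then $f_k=\psi_k$. From $\psi'/\psi\ge-1$ we get $\psi_{k+1}\ge e^{-\xi}\psi_k$. With constants depending only on $\theta$, it follows that

$$s_k-s_{k+1}\asymp\xi w_k\psi_k^\theta,\qquad\|d_k\|\asymp\sqrt{\kappa_k}\,(s_k-s_{k+1}). \tag{5.1}$$

For the second relation, note that the angular increment is at most $\xi$ and is at least as large as the radial increment. Since $\kappa_kw_k\le1$, (5.1) gives $\|d_k\|^2\le C\xi(s_k-s_{k+1})$.

Using $s_{k+1}-s_k=2x_k^Td_k+\|d_k\|^2$, we obtain

$$p_k:=-Df(x_k)^Td_k=N\psi_k^\theta\,(s_k-s_{k+1}+\|d_k\|^2).$$

On the other hand,

$$f_k-f_{k+1}=s_k^N-s_{k+1}^N\ge Ne^{-\xi}\psi_k^\theta(s_k-s_{k+1}).$$

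Thus $(f_k-f_{k+1})/p_k\ge e^{-\xi}/(1+C\xi)\ge\eta$ if $\xi$ is small.

Fix such a $\xi$, and take $M_k$ from Lemma 5.1 with $d=d_k$ and $v=-Df(x_k)$. By (5.1) and $w_k=1/b_k$,

$$\frac{\|Df(x_k)\|^2}{p_k}\asymp b_k,\qquad\frac{p_k}{\|d_k\|^2}\asymp\frac{b_k}{\kappa_k}.$$

So (1.2) holds. Since $h$ and $\hat h$ vanish identically, $d_k$ solves (3.1), every iteration is of $f$-type, and the unit step is accepted. We have therefore constructed a bounded run.

If $\{W_k\}$ is bounded, then $\lim s_k>0$, and $Df\ne0$ at every accumulation point. This proves (a).

If $W_k\to\infty$, then $\|x_k\|\to1$, the angular increments tend to zero, and

$$\sum_{i\ge k}(\vartheta_{i+1}-\vartheta_i)\asymp\Lambda_k(\xi).$$

This proves (b) and (c).

Finally, if $\Lambda_0(\xi)$ is infinite for some $\xi$, it is infinite for all smaller $\xi$. For $\theta>\frac12$, changing $\xi$ changes $\Lambda_k(\xi)$ by at most a constant factor. □

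Say that $(b_k,\kappa_k)$ is *safe* for a class of problems if every run of Algorithm 3.1 that satisfies Assumption 4.1, on any problem in the class, converges to a KKT point.

**Corollary 5.3** (a) *For the problems with exponent $\theta$ on every compact set at every level, $b_k=\kappa_k=(k+1)^\alpha$ with $\alpha\ge0$ is safe if and only if $\alpha<2-2\theta$. In that case*

$$\|x_k-x_*\|=\begin{cases}O\big(k^{-(2-2\theta-\alpha)/(4\theta-2)}\big),&\theta>\frac12,\\[2pt]O\big(\exp(-ck^{1-\alpha})\big),&\theta=\frac12.\end{cases}$$

(b) *For real-analytic problems, $(b_k,\kappa_k)$ is safe if*

$$W_k\to\infty\quad\text{and}\quad\frac{\log\kappa_k}{\log W_k}\to0. \tag{5.2}$$

*When $\kappa_k\le b_k$, condition* (5.2) *is also necessary, already for polynomial problems in two variables. When $\kappa_k=b_k$, it is equivalent to $\log b_k=o(\log k)$.*

*Proof* By Theorems 4.9 and 5.2, it remains only to evaluate $(\mathrm C_\theta)$.

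(a) For $\alpha<1$ we have $W_k\asymp k^{1-\alpha}$. The terms of $\Lambda_0(\xi)$ have order $k^{-\alpha/2-(1-\alpha)\theta/(2\theta-1)}$ if $\theta>\frac12$, and are $O(\exp(-ck^{1-\alpha}))$ if $\theta=\frac12$. Summation gives the threshold and the rates. For $\alpha=1$ we have $W_k\asymp\log k$, and the series diverges for small $\xi$. For $\alpha>1$, $\{W_k\}$ is bounded.

(b) Let $\theta>\frac12$ and $\tau=(1-\theta)/(2\theta-1)$. Then

$$\Lambda_k(\xi)\asymp\sum_{i\ge k}\sqrt{\kappa_i}\,w_i(1+W_i)^{-1-\tau}.$$

Under (5.2), $\kappa_i\le W_i^\tau$ for large $i$, and the series converges by comparison with an integral. Thus $(\mathrm C_\theta)$ holds for every $\theta>\frac12$. Lemma 4.8 supplies an exponent, which we may increase so that it exceeds $\frac12$. Theorem 4.9 then applies.

Conversely, the problem in Theorem 5.2 is polynomial when $N$ is an even integer. Safety therefore implies $(\mathrm C_\theta)$ for $N=4,6,\dots$, that is, for $\tau=1/(N-2)$. Monotonicity of $\kappa_k$ and comparison with an integral give

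$$\Lambda_0(\xi)\ge\Lambda_k(\xi)\ge c\sqrt{\kappa_k}\,(1+W_k)^{-\tau}.$$

Hence $\kappa_k=O(W_k^{2\tau})$ for arbitrarily small $\tau$, which gives (5.2).

The last assertion follows from $k/b_k\le W_k\le k$. □

Our final example shows that the original algorithm does not have these properties, even with bounded matrices.

**Example 5.4** In [23, Algorithm 3.1], the direction satisfies the linearized constraints exactly, and the initial filter is $\{x_0\}$. Put $\Delta q_k=p_k-\frac12Q_k$. A unit step acceptable to the filter is taken in two cases:

- $\Delta q_k\le\delta h_k^2$, and then $x_k$ enters the filter;
- $\Delta q_k>\delta h_k^2$ and $f_k-f_{k+1}\ge\eta\Delta q_k$, and then the filter is unchanged.

For $x=(u,y,z)\in\mathbb R^2\times\mathbb R\times\mathbb R$, take

$$f=y+\|u\|^2,\qquad g=y-\|u\|^2,\qquad\mathbf A\equiv-1.$$

The data are polynomial and MFCQ holds at every feasible point. Let $\nu=k+\nu_0$ with $\nu_0$ large, let $\cos\chi=\frac34$, and set

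$$u_k=\nu^{-1}(\cos k\chi,\sin k\chi),\qquad y_k=\|u_k\|^2-h_k,\qquad z_k=\sin\log\nu,$$

where $h_k=\|u_k-u_{k-1}\|^2$ for $k\ge1$ and $h_0=2h_1/\beta$. Then $g(x_k)=-h_k$, and $d_k=x_{k+1}-x_k$ satisfies the linearized equality.

Let $v_k=Dg(x_k)^T-Df(x_k)=(-4u_k,0,0)$. We have $\|v_k\|\asymp\|d_k\|\asymp\nu^{-1}$ and

$$v_k^Td_k=2(\|u_k\|^2-\|u_{k+1}\|^2+h_{k+1})\asymp\nu^{-2}.$$

Lemma 5.1 gives bounded, uniformly positive definite matrices with $M_kd_k=v_k$. So $d_k$ solves the subproblem of [23], with equality multiplier $-1$.

Since $Q_k=p_k+h_k$ and $f_k-f_{k+1}=p_k-h_{k+1}$,

$$\Delta q_k=\tfrac12(f_k-f_{k+1}+h_{k+1}-h_k).$$

For $k\ge1$ we have $h_k=\frac1{2\nu(\nu-1)}+\frac1{\nu^2(\nu-1)^2}$ and $f_k=2\nu^{-2}-h_k$. Therefore

$$f_k-f_{k+1}=3\nu^{-3}+O(\nu^{-4}),\qquad\Delta q_k=\nu^{-3}+O(\nu^{-4}),\qquad h_k^2=O(\nu^{-4}).$$

Thus the second case applies for all $k\ge1$. At $k=0$ we have $\Delta q_0<0$, so the first case applies and the filter remains $\{x_0\}$. All later iterates are acceptable to it, because $h_k\le h_1<\beta h_0$.

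Every unit step is therefore taken. The bounded sequence $\{x_k\}$ accumulates at every point $(0,0,z)$ with $-1\le z\le1$.

## 6 Conclusion

Under Assumption 4.1 and a Łojasiewicz inequality with exponent $\theta$, condition $(\mathrm C_\theta)$ makes the iterates of the proposed filter method converge to a KKT point with finite length. For uniformly positive definite matrices, no weaker condition on the bounds $b_k$ and $\kappa_k$ suffices. The proof rests on Lemma 2.3, which bounds all future increases of the objective by current quantities.

When the matrices may approach singularity, we have proved that $(\mathrm C_\theta)$ is sufficient but not that it is necessary. Boundedness of the iterates remains an assumption, and the practical performance of the method has not been tested.
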